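# Expansion of the Parisi free energy in powers of the order-parameter function: Convergence in the Sherrington–Kirkpatrick model at all temperatures and fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janiš, Kauch and Klíč proposed to expand the mean-field free energy of a spin glass in powers of the order-parameter function $\mu(t)$. We ask whether this series converges. The relevant small parameter is the scale-invariant norm $\|\mu\|=\sup_t\sqrt t\,|\mu(t)|$: for every 1-Lipschitz initial condition, the term of order $n\ge1$ in the solution of the Parisi equation is at most $\sqrt t\,\|\mu\|^n$. Using Lopatto's theorem that the Parisi measure of the Sherrington–Kirkpatrick model has connected support, we prove that this model has $\|\mu\|^2\le 9/10$ in every field and at every temperature, including zero. The series for its equilibrium free energy therefore converges geometrically, uniformly in the whole phase diagram. So do the suprema of the truncated functionals under the constraint $\|\mu\|^2\le9/10$. For the zero-temperature initial condition $|y|$ and nonnegative, nonincreasing $\mu$, the radius of uniform convergence of the local magnetization lies between $1/\|\mu\|$ and $9/\|\mu\|$. This last series diverges in the zero-field pure $p$-spin model with $p\ge600$.

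## I. Introduction

The equilibrium state of a mean-field spin glass is described by an order-parameter function, which enters the free energy through a nonlinear differential equation [1]. The resulting variational formula is exact at positive [2,3] and at zero temperature [4]. For the Sherrington–Kirkpatrick (SK) model the qualitative form of the solution has recently been established as well. Lopatto proved that the Parisi measure has connected support at every positive temperature and in every field [5,6], and H.-B. Chen treated zero temperature in zero field [7]. The equation has no known closed solution, however, and quantitative work depends on approximations.

The best developed analytic approximation is the expansion around the critical temperature. Crisanti and Rizzo carried it to high order and found it to be only asymptotic [8]. Janiš, Kauch and Klíč [9] proposed instead to expand in the order-parameter function $\mu$ itself. Every order is then an explicit Gaussian integral, and every truncation is a polynomial, Landau-like functional of $\mu$. They intended the scheme for all temperatures and all mean-field models. Their first-order results around the replica-symmetric state deteriorated at low temperatures, and they concluded that a step of replica-symmetry breaking (1RSB) must be built into the initial condition. They did not examine convergence, and we know of no later work that does. The convergent series of Ref. [10] expands in a parameter of the boundary condition, not in $\mu$.

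There are reasons to doubt convergence. At zero temperature $\mu$ is expected to behave as $0.64\,t^{-1/2}$, where $t$ is the distance from the largest overlap [11]. This is exactly the singularity at which the nonlinearity is as strong as diffusion on every scale. Moreover, convergence is decided by complex values of $\mu$, for which the Parisi equation is a complex Burgers equation and can blow up [12]. Related zeros in the complex replica number are studied in Ref. [13]. The answer thus depends on numerical constants, and a term-by-term majorant does not reach the physical solution.

The aim of this paper is to decide the question. We show that the series converges whenever $\sup\sqrt t\,|\mu(t)|<1$. We also show, taking the support theorems of the preprints [5,6] as an input, that the SK equilibrium satisfies this condition uniformly in temperature and field. Earlier bounds near the largest overlap include those of Refs. [6,7] on the endpoint of the support and its atom, and those of Ref. [14] on the growth of $\mu$ at zero temperature and zero field. Here we need a bound on the whole function, in the whole phase diagram, with a constant below one.

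Section II introduces the functional and its expansion. In Sec. III we derive the bound on $\mu$ from the stationarity equations. The convergence criterion and a converse at zero temperature are proved in Sec. IV, which is independent of Sec. III. In Sec. V we apply them to the SK and $p$-spin models. Section VI summarizes the results and their limits.

## II. Free-energy functional and its expansion

We normalize the SK couplings so that $T_c=1$ and take a field $h\ge0$. We write $t$ for the evolution variable, called $x$ in Ref. [9], and $y$ for the local field. A prime denotes $\partial_y$. The heat semigroup is $P_tF(y)=\mathsf E F(y+\sqrt t\,Z)$, with $Z$ standard Gaussian.

The parameters of the functional are numbers $Y,\chi_0\ge0$ with $Y+\chi_0\le1$, and a nonincreasing integrable function $\mu$ on $(0,Y]$ with $0\le\mu\le\beta$. If $\chi_0>0$ there is also a finite replication index $\mu_0>0$ with $\mu\le\mu_0\le\beta$. We call such parameters *admissible*. The parameter $q_0$ of Ref. [9] is absorbed by allowing $\mu$ to vanish near $t=Y$. The free energy is

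$$
f=-\frac{\ln2}{\beta}-\frac\beta4(1-\chi_0-Y)^2+\frac{\mu_0\chi_0}{4}(2Y+\chi_0)+\frac12\int_0^Y\mu(t)(Y-t)\,dt-g(Y,h),
\tag{1}
$$

where

$$
\partial_tg=\tfrac12\left[g''+\mu(t)\,g'^2\right],\qquad g(0,y)=G(y).
\tag{2}
$$

The initial condition is the 1RSB expression $G=\mu_0^{-1}\ln P_{\chi_0}[\cosh^{\mu_0/\beta}(\beta\,\cdot)]$. It is 1-Lipschitz, and it equals $\beta^{-1}\ln\cosh\beta y$ if $\chi_0=0$. At $\beta=\infty$ we require $Y+\chi_0=1$, omit the first two terms of Eq. (1), and replace $\cosh^{1/\beta}(\beta y)$ by $e^{|y|}$.

Let $\gamma(q)$ equal $\mu(Y-q)$ for $q<Y$, $\mu_0$ for $Y\le q<Y+\chi_0$, and $\beta$ for larger $q$. We take $\gamma$ right-continuous. Then $-f$ is the usual Parisi functional of $\gamma$. We use three known facts.

**(F1)** For $0<\beta\le\infty$ the equilibrium free energy is $f_{\rm eq}=\max f$, and the maximizing $\gamma$ is unique [2–4,15,16].

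**(F2)** For 1-Lipschitz initial conditions and integrable $\mu,\tilde\mu\ge0$, solutions of Eq. (2) satisfy $|g-\tilde g|\le\sup|G-\tilde G|+\frac12\int|\mu-\tilde\mu|$. This is the standard consequence of $|g'|\le1$ and the maximum principle [2,4].

**(F3)** For $\beta<\infty$ and the maximizing $\gamma$, the support of $d\gamma$ is an interval $[q_0,q_1]\subset[0,1)$, possibly a single point. This is Theorem 1.1 of Ref. [5] for $h=0$, $\beta>1$, and Theorem 1.1 of Ref. [6] for $h>0$; in both cases $q_1>0$. For $h=0$, $\beta\le1$ the support is $\{0\}$.

By the *equilibrium parameters* we mean $\chi_0=0$, $Y=q_1$ and $\mu(t)=\gamma(q_1-t)$, where $q_1=1$ at zero temperature.

Replacing $\mu$ by $z\mu$ in Eq. (2) and expanding in $z$ gives the formal series $\sum_nz^ng_n$, with

$$
g_0(t)=P_tG,\qquad g_n(t)=\frac12\int_0^t\mu(s)\,P_{t-s}\sum_{i+j=n-1}g_i'(s)\,g_j'(s)\,ds .
\tag{3}
$$

We denote by $f_n$ the functional (1) with $g$ replaced by $g_0+\dots+g_n$. The functionals $f_0,f_1,f_2$ are those of Ref. [9].

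Physical averages are expressed in Ref. [9] through the evolution operator $\mathbb E$ of the linearized equation. It can be written as $\mathbb E\phi=\partial_\varepsilon g[G+\varepsilon\phi]|_{\varepsilon=0}$. Its term of order $n$ is $\mathbb E_n\phi=\partial_\varepsilon g_n[G+\varepsilon\phi]|_{\varepsilon=0}$.

We measure the order-parameter function by

$$
\|\mu\|=\operatorname*{ess\,sup}_{0<t\le Y}\sqrt t\,|\mu(t)| .
\tag{4}
$$

## III. Stationarity equations

**Theorem 1.** *For $0<\beta\le\infty$ and $h\ge0$, the equilibrium parameters of the SK model satisfy $\|\mu\|^2\le9/10$. For $h=0$ they satisfy $\|\mu\|^2\le7/9$.*

We examine the stationarity equations at the point where $\sqrt t\,\mu(t)$ is largest. The weighted average used below, the comparison with reflected Brownian motion, and lower bounds of the type $k\ge0$ come from Refs. [5–7]. We rederive what we need. The additional ingredient is an upper bound on $k$ at the maximum, in the spirit of the Li–Yau inequality [17].

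Let first $\beta<\infty$. Put $u=g'$ and $C=g''$, and let $\xi$ solve

$$
d\xi_q=\gamma(q)\,u(q_1-q,\xi_q)\,dq+dW_q,\qquad\xi_0=h .
$$

We recall some standard properties; see Ref. [18] and Lemmas 2.1, 2.2 and 3.1 of Ref. [6]. The function $u$ is odd and tends to $1$ as $y\to\infty$. All its $y$-derivatives are bounded, $C>0$, and $C'/C$ is bounded. With functions evaluated at $(q_1-q,\xi_q)$, Itô's formula gives

$$
\frac d{dq}\mathsf Eu^2=\mathsf EC^2,\qquad \frac d{dq}\mathsf EC^2=\mathsf E\,[C'^2-2\gamma C^3].
$$

On the support of $d\gamma$ we have $\mathsf Eu^2=q$, and at its positive points $\mathsf EC^2\le1$.

The function $\mu$ vanishes for $t>X=q_1-q_0$, so we may assume $X>0$. By (F3),

$$
\mathsf Eu^2=q,\qquad \mathsf EC'^2=2\mu\,\mathsf EC^3\qquad(0\le t=q_1-q\le X),
\tag{5}
$$

with one-sided values of $\mu$ at the ends. By Itô's formula, the derivative of any polynomial moment of $C,C',\dots$ is a sum of such moments with coefficients affine in $\mu$. Equation (5) therefore shows by induction that $\mu$ is smooth on $[0,X]$.

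Let $A=\|\mu\|>0$ be attained at $\tau\in(0,X]$. From now on $m=\mu(\tau)$ and $q=q_1-\tau$. We have $q>0$, since $q=0$ in Eq. (5) would force $h=0$ and then $m=0$.

### A. Profile at the maximum

Define

$$
k=-\frac{C'}{C}-2\mu u=-\frac{2\,\partial_tu}{C}.
$$

We claim that

$$
0\le k(\tau,y)\le y/\tau\qquad(y\ge0).
\tag{6}
$$

The operator $\mathcal MF=\partial_tF-\frac12F''-\mu(uF)'$ has bounded coefficients. It therefore obeys the maximum principle on $[0,X]\times[0,\infty)$ for functions of at most linear growth.

Differentiating Eq. (2) gives $\mathcal M\,\partial_tu=\dot\mu\,uC\le0$. The function $\partial_tu$ vanishes at $y=0$ and initially equals $(\mu(0)-\beta)uC\le0$. Hence $k\ge0$, and in particular $C'\le0$, for $y\ge0$.

For the upper bound we use

$$
\mathcal MC'=2\mu CC',\qquad\mathcal M(yC)=-C'-\mu uC,\qquad\mathcal M(uC)=-CC'.
$$

They show that $Q=tC'+(y+2A\sqrt t\,u)C$ satisfies

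$$
\mathcal MQ=\Big(\frac A{\sqrt t}-\mu\Big)\,C\,(u-2tC')\ge0 .
$$

Since $Q(t,0)=0$ and $Q(0,y)=yC\ge0$, we get $Q\ge0$. At $t=\tau$ we have $Q=C(y-\tau k)$, which proves Eq. (6).

### B. Distribution of the local field

Let $B$ be a Brownian motion started at $h$, and let $\Phi(s,y)=g(q_1-s,y)$. The Girsanov exponent of $\xi$ relative to $B$ is

$$
\int_0^q\gamma(s)\,d\Phi(s,B_s)=m\,\Phi(q,B_q)-\int_{[0,q]}\Phi(s,B_s)\,d\gamma(s).
$$

The density of $|\xi_q|$ is therefore proportional to $e^{mg(\tau,y)}r(y)$, where

$$
r(y)=e^{-y^2/2q}\cosh\frac{hy}q\;\,\mathsf E\Big[e^{-\int_{[0,q]}\Phi(s,|B_s|)\,d\gamma(s)}\,\Big|\,|B_q|=y\Big].
\tag{7}
$$

A Brownian bridge depends linearly on its endpoint, $\Phi\ge0$, and $|\Phi'|\le1$. Thus $r$ is continuously differentiable with Gaussian decay, and $R=-r'/r$ grows at most linearly.

The conditional expectation in Eq. (7) is nonincreasing in $y$. Indeed, the transition density of $|B|$ over a time $s$ is proportional to $e^{-(x^2+y^2)/2s}\cosh(xy/s)$, and its logarithm has a nonnegative mixed derivative. The time-reversed transition laws thus increase stochastically with their starting point. They preserve monotonicity, and $\Phi(s,\cdot)$ increases on the half-line. This proves the assertion for Riemann sums of the integral, and hence in the limit. Consequently

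$$
-R(y)\le\frac hq\tanh\frac{hy}q-\frac yq .
\tag{8}
$$

Now suppose, for a contradiction, that $A^2\ge1/\eta$, where $\eta=10/9$ in general and $\eta=9/7$ if $h=0$. We fix $t=\tau$ and rescale the field. In the rest of the argument for $\beta<\infty$, the symbols $y,g,C,k,R$ stand for $my,\,mg,\,C/m,\,k/m,\,R/m$. Then

$$
g'=u,\qquad u'=C,\qquad C'=-(k+2u)C,\qquad0\le k\le\eta y .
\tag{9}
$$

The function $K=C-(1-u^2)$ vanishes at infinity and has $K'=-kC$. Hence $0\le K\le C$, and $u'\ge1-u^2$ gives $u\ge\tanh y$. Furthermore

$$
K(0)\le\eta\int_0^\infty yC\,dy=\eta\int_0^\infty(1-u)\,dy\le\eta\ln2 .
$$

Since $C$ decreases and $\ln2<7/10$, we obtain

$$
\tanh y\le u\le\big(1+\tfrac7{10}\eta\big)\,y .
\tag{10}
$$

### C. Effect of the magnetic field

For $h=0$, Eq. (8) gives $R\ge0$. For $h>0$ and $\eta=10/9$ we show that

$$
-R\le\Theta(y)\equiv\frac\eta2\tanh\frac{\eta y}2 .
\tag{11}
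$$

Let $\zeta=mB_q$, a Gaussian variable with mean $b=mh$ and variance $v=m^2q$. Put $\Delta=\mathsf E\operatorname{sech}^2\zeta$. Equations (5) and (10) give

$$
1-q\le\mathsf E\operatorname{sech}^2(m\xi_q)\le\Delta .
$$

For the second inequality apply Itô's formula to $P_{q-s}[\operatorname{sech}^2(m\,\cdot)](\xi_s)$. This function decreases with $|\xi_s|$, while the drift of $\xi$ points away from the origin. We also have $1-q\ge\tau\ge1/(\eta m^2)$, so $q\le\eta v(1-q)$. Therefore

$$
\Delta\ge\frac1{1+\eta v}.
\tag{12}
$$

We bound $b$ in two ways. First, $\frac12\operatorname{sech}^2$ is a mixture of centered Gaussian densities [19]. This follows from Bernstein's theorem, because the product formula for $\cosh$ shows that $\operatorname{sech}^2\sqrt x$ is completely monotone. Every centered Gaussian density is at most $(2\pi e)^{-1/2}/b<1/(4b)$ at the point $b$. Thus $\Delta\le1/(2b)$, and

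$$
b^2\le\tfrac14(1+\eta v)^2 .
\tag{13}
$$

Second, projecting $\tanh\zeta$ on the functions $1$ and $\zeta-b$ gives $1-\Delta\ge(\mathsf E\tanh\zeta)^2+v\Delta^2$. Here $\mathsf E\tanh\zeta=\int_0^bP_v\operatorname{sech}^2\ge b\Delta$. With Eq. (12) this yields

$$
b^2+v\le\frac{1-\Delta}{\Delta^2}\le\eta v(1+\eta v).
\tag{14}
$$

We use Eq. (13) for $v\ge2/3$ and Eq. (14) for $v\le2/3$. In both cases $b^2\le v+\eta^2v^2/4$, so $\theta=b/v$ satisfies $\theta^2\le1/v+\eta^2/4$.

In the rescaled variables Eq. (8) reads $-R\le\theta\tanh\theta y-y/v$. The derivative of $\theta\tanh\theta y$ with respect to $\theta^2$ lies in $[0,y]$. This proves Eq. (11).

We shall need two properties of $\Theta$:

$$
\Theta\le u,\qquad\Theta\,[(4-\eta)u+\eta y]\le\eta^2uy .
\tag{15}
$$

The first follows from Eq. (10). For the second, put $\ell(y)=y\coth y-1=\sum_{j\ge1}2y^2/(y^2+\pi^2j^2)$. The series shows that $\ell(\eta y/2)\ge\eta^2\ell(y)/4$, whence $\Theta/y\le\eta^2/(4+\eta^2\ell)$. Equation (10) gives $4-\eta+\eta y/u\le4+\eta\ell$. We multiply the two bounds and use $\eta\ge1$.

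### D. Bound on the order-parameter function

Let $\langle\cdot\rangle$ be the average on $y\ge0$ with weight $C^2e^gr$. The logarithmic derivative of this weight is $-(2k+3u+R)$. For $F$ vanishing at the origin, with $F$ and $F'$ of polynomial growth, integration by parts gives

$$
\langle F'\rangle=\langle F\,(2k+3u+R)\rangle .
$$

The choices $F=u$, $F=y$ and $F=uK/C$ give, respectively,

$$
\langle C\rangle=\langle2ku+3u^2+uR\rangle,
\tag{16}
$$

$$
1=\langle2ky+3uy+yR\rangle,
\tag{17}
$$

$$
\langle K-ku\rangle=\Big\langle\frac{uK}C\,(k+u+R)\Big\rangle\ge0 .
\tag{18}
$$

The last inequality uses $R\ge-u$.

The second stationarity equation in (5) reads $\langle(k+2u)^2\rangle=2\langle C\rangle$. By Eq. (16) it is equivalent to $\langle k^2\rangle=2\langle u^2+uR\rangle$. We multiply Eq. (17) by $\eta$ and use $\eta ky\ge k^2$ to obtain

$$
\eta\ge\big\langle4u^2+3\eta uy+R\,(4u+\eta y)\big\rangle .
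\tag{19}
$$

On the other hand $1=C+u^2-K$. Equations (16) and (18), with $k\le\eta y$, give

$$
1\le\langle\eta uy+4u^2+uR\rangle .
\tag{20}
$$

Subtracting $\eta$ times Eq. (20) from Eq. (19), we arrive at

$$
0\ge\Big\langle\eta(3-\eta)\,uy-4(\eta-1)\,u^2+R\,[(4-\eta)u+\eta y]\Big\rangle .
\tag{21}
$$

For $\eta=10/9$, Eqs. (10), (11) and (15) bound the integrand from below by

$$
\Big[\eta(3-\eta)-4(\eta-1)\big(1+\tfrac7{10}\eta\big)-\eta^2\Big]uy=\frac{170-64-100}{81}\,uy>0 .
$$

For $h=0$ the term $-\eta^2$ is absent, and for $\eta=9/7$ the bracket equals $8/245>0$. Both contradict Eq. (21). This proves Theorem 1 for $\beta<\infty$.

Finally let $\beta\to\infty$ at fixed $h$. At $t=0$, in the original variables, $C=\beta(1-u^2)$. Hence $\beta(1-q_1)=\mathsf EC\le1$, so $q_1\to1$ and $\beta(1-q_1)^2\to0$.

Extend the equilibrium functions $\mu$ by zero to $(0,1]$. They are monotone and dominated by $t^{-1/2}$. A subsequence therefore converges in $L^1$ to a function $\mu_\infty$ obeying the asserted bound. Since $\beta^{-1}\ln(2\cosh\beta y)\to|y|$ uniformly, (F2) shows that $f_{\rm eq}(\beta)$ tends to the zero-temperature functional of $\mu_\infty$. It also tends to the ground-state energy. By (F1), $\mu_\infty$ is the zero-temperature equilibrium. ∎

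## IV. Perturbation expansion

We now allow $\mu$ to be complex and not monotone, and $G$ to be any real 1-Lipschitz function.

**Theorem 2.** *Let $G$ be real and 1-Lipschitz, and let $\mu:(0,Y]\to\mathbb C$ be measurable with $\|\mu\|<\infty$. For $n,j\ge1$, $0<t\le Y$ and real $y$,*

$$
|g_n|\le\sqrt t\,\|\mu\|^n,\qquad|\partial_y^jg_n|\le3\,j!\,(4n)^j\,t^{(1-j)/2}\,\|\mu\|^n .
\tag{22}
$$

*For every real 1-Lipschitz $\phi$,*

$$
|\mathbb E_n\phi|\le e\,(n+1)^2\sqrt t\,\|\mu\|^n .
\tag{23}
$$

*If $\mu\ge0$ and $\|\mu\|<1$, then $\sum_ng_n=g$ and $\sum_n\mathbb E_n\phi=\mathbb E\phi$.*

### A. A rough bound for complex fields

Let $S_t$ be the strip $|\operatorname{Im}y|<\sqrt t$. Suppose that $F$ is holomorphic and bounded by $1$ on $S_s$; for $s=0$ we only ask that $|F|\le1$ on the real line. Then on $S_t$

$$
|P_{t-s}F|\le\sqrt e,\qquad|(P_{t-s}F)'|\le\sqrt{2e/(t-s)} .
$$

To see this, use $\sqrt t\le\sqrt s+\sqrt{t-s}$ and shift the contour of integration. The imaginary part left in the Gaussian kernel is at most $\sqrt{t-s}$, which increases its modulus by at most $\sqrt e$.

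Put $M_n=\sup_t\sup_{S_t}|g_n'|$. Since $\int_0^t[s(t-s)]^{-1/2}ds=\pi$, Eq. (3) gives

$$
M_0\le\sqrt e,\qquad M_n\le\pi\sqrt{e/2}\,\|\mu\|\sum_{i+j=n-1}M_iM_j .
$$

Hence $M_n\le\sqrt e\,c_n(\pi e\|\mu\|/\sqrt2)^n$, where $c_n\le4^n$ are the Catalan numbers. Inserting this in Eq. (3) yields

$$
|g_n(t,y)|\le\sqrt t\,(25\|\mu\|)^n\qquad(y\in S_t,\ n\ge1).
\tag{24}
$$

These bounds also permit dominated convergence in Eq. (3). Thus $g_n$ converges pointwise if $G$ is approximated locally uniformly by 1-Lipschitz functions, and $\mu$ is approximated almost everywhere without increasing $\|\mu\|$.

To prove the first bound in Eq. (22) we may therefore assume that $\mu$ is a step function, that $|G'|\le L<1$, and that all derivatives of $G'$ are bounded.

### B. A maximum principle for complex order parameters

Put $\lambda=z\mu$, with $z$ complex and $\|\lambda\|<1$. Contraction in the supremum norm solves

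$$
u(t)=P_tG'+\frac12\int_0^t\lambda(s)\,\big(P_{t-s}u(s)^2\big)'\,ds
$$

for a short time. The solution is smooth in $y$ and continues as long as $\sup|u|$ stays finite. It gives a solution $g$ of Eq. (2) with coefficient $\lambda$ and with $g'=u$. Define

$$
U=P_tG',\qquad D=1-U^2\ge1-L^2,\qquad\psi=g-P_tG-\frac12\int_0^t\lambda\,ds .
$$

With $\Box=\partial_t-\frac12\partial_y^2$ we have $\Box\psi=\frac\lambda2(u^2-1)$ and $\psi'=u-U$. Therefore

$$
\Box|\psi|^2=\operatorname{Re}\big[\lambda\bar\psi\,(u^2-1)\big]-|u-U|^2,\qquad\Box(tD)=D+tU'^2 .
\tag{25}
$$

The use of $|\psi|^2$ as a subsolution is classical for parabolic systems with quadratic growth [20]. In the present case an elementary inequality lets the two expressions in Eq. (25) be compared with no loss of constants. For complex $u$ and real $|U|<1$,

$$
2\sqrt D\,|u^2-1|\le(1+U)|1-u|^2+(1-U)|1+u|^2=2\big(D+|u-U|^2\big).
$$

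Consequently

$$
|\lambda\psi|\le\sqrt D\quad\Longrightarrow\quad\Box\big(|\psi|^2-tD\big)\le0 .
\tag{26}
$$

We deduce that

$$
|\psi|^2\le tD
\tag{27}
$$

throughout the interval of existence. Suppose that Eq. (27) holds up to a time $t_*$ in this interval. We have $\|\lambda\|<1$ and $D\ge1-L^2$, and $\psi$ and $D$ are continuous in $t$ uniformly in $y$. Hence $|\lambda\psi|\le\sqrt D$ up to a slightly later time. For $t_*=0$ this follows from $\psi(0)=0$ and the boundedness of $\lambda$. Equation (26) and the maximum principle then extend Eq. (27) beyond $t_*$.

Equation (27) excludes blow-up. On a step where $\lambda$ is constant, starting at $t_0$, the function $e^{\lambda g}$ solves the heat equation. Thus

$$
u(t,y)=\mathsf E\Big[u(t_0,y+\sqrt{t-t_0}\,Z)\;e^{\lambda[g(t_0,\,y+\sqrt{t-t_0}Z)-g(t,y)]}\Big].
$$

By Eq. (27), $|g-G|\le3\sqrt Y$. Since $G$ is Lipschitz, $\sup|u(t)|$ is at most a constant times $\sup|u(t_0)|$, and the constant does not depend on $z$.

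There are finitely many steps. The solution therefore exists up to $t=Y$, and $u$ is bounded uniformly in the disc $|z|<1/\|\mu\|$. It is constructed by a fixed number of contractions whose iterates are holomorphic in $z$. So $g$ is holomorphic in this disc, and its Taylor coefficients obey Eq. (3).

For $n\ge2$ the coefficient of $z^n$ in $\psi$ is $g_n$. Cauchy's estimate and $|\psi|\le\sqrt t$ give $|g_n|\le\sqrt t\,\|\mu\|^n$. For $n=1$ we have directly $|g_1|\le\frac12\int_0^t|\mu|\le\sqrt t\,\|\mu\|$.

If $\mu\ge0$ and $\|\mu\|<1$, the value at $z=1$ is the Parisi solution. The identity $g=\sum g_n$ survives the approximation of $\mu$ and $G$, by (F2) and the geometric majorant.

### C. Derivatives and the evolution operator

We interpolate between the bound just proved and Eq. (24). The three-lines theorem gives

$$
|g_n(t,y+i\sigma)|\le\sqrt t\,\|\mu\|^n\,25^{\,n|\sigma|/\sqrt t}\qquad(|\sigma|<\sqrt t).
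$$

Cauchy's estimate on a disc of radius $\sqrt t/(4n)$ proves the second bound in Eq. (22), because $25^{1/4}<3$.

By Eq. (3), $g_n$ is a homogeneous polynomial of degree $n+1$ in $G$. Hence $g_n[G+\varepsilon\phi]$ is a polynomial of degree at most $n+1$ in $\varepsilon$. For real $|\varepsilon|\le1/(n+1)$ it is bounded by $e\sqrt t\,\|\mu\|^n$. Bernstein's inequality at the midpoint of this interval gives Eq. (23).

By homogeneity, the same estimate at the base point $G+\varepsilon\phi$ costs a factor $(1+|\varepsilon|)^n$. If $\|\mu\|<1$, the series for $g[G+\varepsilon\phi]$ can therefore be differentiated term by term near $\varepsilon=0$. This completes the proof of Theorem 2. ∎

### D. A converse at zero temperature

Let $\rho(\mu)$ be the radius of convergence of $\sum_nz^n\sup_{t,y}|g_n'|$, with $\rho=0$ if some term is infinite. It is the radius of uniform convergence of the local magnetization $g'$. At zero temperature the norm (4) determines it up to a universal factor.

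**Theorem 3.** *Let $G(y)=|y|$, and let $\mu\ge0$ be nonincreasing, integrable and nonzero. Then, with $1/\infty=0$,*

$$
\frac1{\|\mu\|}\le\rho(\mu)\le\frac9{\|\mu\|}.
\tag{28}
$$

The lower bound follows from Eq. (22). For the upper bound let $0<|z|<\rho$ and $w=\sum_nz^{n+1}g_n$. Summing Eq. (3) shows that $w$ has a bounded gradient and solves the integral form of

$$
\partial_tw=\tfrac12\left(w''+\mu w'^2\right),\qquad w(0,y)=z|y| .
$$

Its imaginary part solves a real linear equation,

$$
\partial_t\operatorname{Im}w=\tfrac12(\operatorname{Im}w)''+\mu\,(\operatorname{Re}w')\,(\operatorname{Im}w)' .
$$

Let $\operatorname{Im}z\ge0$. At time $\varepsilon$ the integral equation gives $\operatorname{Im}w\ge-c\int_0^\varepsilon\mu$, with $c$ independent of $\varepsilon$. At later times the drift is bounded, so the maximum principle preserves this bound. Letting $\varepsilon\to0$ gives $\operatorname{Im}w\ge0$.

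We now use the classical coefficient estimate for typically real functions [21]. On the semicircle $z=se^{i\varphi}$, with $0<s<\rho$,

$$
s^2g_1=\frac2\pi\int_0^\pi\operatorname{Im}w\,\sin2\varphi\,d\varphi\le\frac4\pi\int_0^\pi\operatorname{Im}w\,\sin\varphi\,d\varphi=2s\,g_0 .
$$

At $y=0$ we have $g_0=\sqrt{2t/\pi}$. Monotonicity of $\mu$ and the Itô isometry give

$$
g_1(t,0)\ge\frac{\mu(t)}2\int_0^tP_{t-t'}\big[g_0'(t')^2\big](0)\,dt'=\frac{\mu(t)}2\operatorname{Var}\big|\sqrt t\,Z\big|=\frac{t\mu(t)}2\Big(1-\frac2\pi\Big).
$$

Thus $s\sqrt t\,\mu(t)\le4\sqrt{2\pi}/(\pi-2)<9$ for every $t$ and every $s<\rho$. ∎

## V. Results

### A. Sherrington–Kirkpatrick model

Put $a=\sqrt{9/10}$. For $h=0$ one may take $a=\sqrt{7/9}$ instead.

**Theorem 4.** *Let $0<\beta\le\infty$, $h\ge0$ and $n\ge0$.*

*(i) At the equilibrium parameters,*

$$
|f_n-f_{\rm eq}|\le\frac{a^{n+1}}{1-a}.
\tag{29}
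$$

*For $t>0$ the series for every $y$-derivative of $g$, and for the evolution operator applied to any Lipschitz function, also converge geometrically.*

*(ii) Let $F_n$ be the supremum of $f_n$ over the admissible parameters with $\|\mu\|\le a$. Then $|F_n-f_{\rm eq}|\le a^{n+1}/(1-a)$. The same bound holds if the supremum is restricted to $\chi_0=0$.*

*(iii) Choose admissible parameters with $\chi_0=0$ and $\|\mu\|\le a$ at which $f_n$ is within $o(1)$ of $F_n$. The corresponding functions $\gamma_n$ converge in $L^1[0,1]$ to the Parisi order parameter.*

On the constrained set $G$ is 1-Lipschitz and $Y\le1$. Theorem 2 therefore gives $|f-f_n|\le\sum_{j>n}a^j$ uniformly on this set. By Theorem 1 the set contains the equilibrium parameters, which have $\chi_0=0$. With (F1) and Eqs. (22) and (23), this proves (i) and (ii).

In (iii) the same uniform estimate gives $f(\gamma_n)\to f_{\rm eq}$. The $\gamma_n$ are monotone. They are dominated by $\beta$ at positive temperature and by $a(1-q)^{-1/2}$ at zero temperature. Hence they are relatively compact in $L^1$. By (F2) every limit point maximizes $f$, and by (F1) the maximizer is unique. ∎

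Part (ii) requires no knowledge of the exact solution. It characterizes the free energy through explicit polynomial functionals, with an error bound independent of temperature and field.

The constraint on $\|\mu\|$ cannot simply be dropped. Take $\beta=\infty$, $h=\chi_0=0$ and a constant $\mu$. Then $g_n(1,0)=\kappa_{n+1}\mu^n/(n+1)!$, where $\kappa_j$ are the cumulants of $|Z|$. Since

$$
\kappa_5=\sqrt{2/\pi}\,\big(3-40/\pi+96/\pi^2\big)<0,
$$

the functional $f_4$ tends to $+\infty$ as $\mu\to\infty$.

### B. Pure $p$-spin model

Consider Ising spins with energy covariance $Nq^p$, at zero temperature and zero field. In the variable $t=p(1-q^{p-1})$ the Parisi equation is Eq. (2), with $G=|y|$ and $Y=p$. The absolute value of the ground-state energy is [4]

$$
E_p=\min_\mu\Big[g(p,0)-\frac12\int_0^pq(t)\,\mu(t)\,dt\Big],
\tag{30}
$$

where $\mu$ is nonnegative, nonincreasing and integrable.

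**Theorem 5.** *The minimizer in Eq. (30) satisfies $\|\mu\|\ge\sqrt{p/(8\ln2)}-1$. Hence $\rho(\mu)=O(p^{-1/2})$. For $p\ge600$ we have $\rho(\mu)<1$, so the terms of the series $\sum_n g_n'$ are unbounded in the supremum norm.*

We may assume that $A=\|\mu\|$ is finite. The function $V=g-\frac12\int_0^t\mu$ solves

$$
\partial_tV=\tfrac12V''-\tfrac\mu2\,(1-V'^2),\qquad V(0,y)=|y| .
$$

Put $l=\sqrt t/(1+A)$. Let $\underline V=(y^2+l^2)/(2l)$ for $|y|\le l$, and $\underline V=|y|$ otherwise. For $t>0$ this function is continuously differentiable and has a bounded second $y$-derivative. It solves the equation for $|y|>l$. It is a subsolution for $|y|<l$, because

$$
l\,(\dot l+\mu)\le\frac{\frac12+A}{1+A}\le1 .
$$

Comparison gives $V(p,0)\ge\sqrt p/[2(1+A)]$. Since $q(t)\le1$, Eq. (30) gives $E_p\ge V(p,0)$. The union bound over $2^N$ Gaussian energies gives $E_p\le\sqrt{2\ln2}$. These three inequalities prove the bound on $A$. For $p\ge600$ it exceeds $9$, and Theorem 3 applies. ∎

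## VI. Conclusions

The expansion of Ref. [9] is controlled by $\sup\sqrt t\,\mu(t)$, which can be small even when $\mu$ is unbounded. The Parisi equation has a convergent expansion in the whole open unit ball of this norm. The stationarity equations, together with the connected support of the Parisi measure, keep the SK equilibrium strictly inside that ball at all temperatures and fields. The SK free energy, including the ground-state energy, is thus the sum of a geometrically convergent series of Gaussian integrals. A 1RSB step in the initial condition may improve the lowest orders, but convergence does not require it.

The property depends on the model. In the zero-field pure $p$-spin glass at zero temperature, the expansion of the local magnetization around $\mu=0$ diverges in the supremum norm for large $p$. We have not shown that the series for the single value $g(p,0)$ diverges too.

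We do not expect the constants $9/10$, $7/9$, $9$ and $600$ to be optimal. Theorem 4 concerns the series at equilibrium and the constrained maximization of its truncations. It does not cover the procedure used numerically in Ref. [9], where a lowest-order estimate of $\mu$ is inserted as an external source. Whether iterating that procedure converges remains open.
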